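# A Relative-degree Dichotomy for Refined Instrumental Variable Identification of Additive MIMO Continuous-time Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The known guarantees for refined instrumental variable estimation of additive multi-input multi-output (MIMO) models assume that the iterations converge and that a norm condition involving the unknown system holds. This paper studies the method without these hypotheses, for stable, strictly proper systems in the model set, unaliased poles, and stationary Gaussian signals. With two or more subsystems, every admissible limit of the large-sample iteration is correct, for all systems and experiments, if and only if each subsystem is parametrized with relative degree one. In that case the iteration has a closed form, independent of the input, controller and noise, whose denominator update tends under fast sampling to Newton's method for polynomial factorization. Every other structure with two or more subsystems has, for some input, attracting false limits on an open set of systems. For modal models with at least three modes, this happens under white-noise input. Relative degree one does not ensure convergence, as attracting cycles can occur. Finally, for identifiable systems with simple poles, we give a finite-step estimator that is root-$N$ consistent from almost every admissible initial model and attains the optimal instrumental variable covariance when the noise is white.

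## 1 Introduction

Additive models describe a system as a sum of low-order transfer functions. They are natural for flexible structures, where each term is a vibration mode. The refined instrumental variable (RIV) method of Young and Jakeman [1] was extended to such models in [2] for single-input single-output (SISO) systems, and in [3] for MIMO systems. González, van der Hulst, Classens and Oomen [4] derived the asymptotic distribution of the MIMO estimator and added an optimally weighted projection onto structured models.

These results are conditional. The consistency theorem in [4] assumes that the iterations converge, and that a perturbation matrix is dominated by the noise-free normal matrix. The perturbation contains the errors of the individual subsystems, so the condition cannot be checked without knowing the system. Whether the algorithm can settle on a wrong model, or fail to settle, is left open.

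Earlier theory does not answer these questions. For one discrete-time transfer function, an instrumental variable step is exact in the large-sample limit [5], and generic consistency of the continuous-time counterpart is studied in [6]. Neither setting has coupled subsystems. The output-error criterion has no false stationary points for white input and standard full-order parametrizations [7,8], but can have them for colored input [7,9]. However, RIV is not a descent method, and such points need not attract it.

The contributions of this paper are the following.

- **C1** For subsystems of relative degree one, we obtain the large-sample iteration in closed form, in open and closed loop and including interpolation errors. All its admissible limits are correct (Theorems 1 and 2).
- **C2** We prove the converse for every strictly proper structure with at least two subsystems. If one relative degree exceeds one, there are an input and open sets of systems and initial values for which the method is inconsistent. For the modal structure of [4] with at least three modes, the input can be white (Theorem 3).
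- **C3** We link the method to the Weierstrass root finder and, using [10], obtain attracting cycles for three second-order subsystems of relative degree one (Theorem 4).
- **C4** For identifiable systems with simple poles, we attain the covariances of [4] by a procedure that needs no convergence hypothesis and no accurate initial model (Theorem 5).

Section 2 states the assumptions, and Section 3 derives the closed form. Section 4 treats correct limits, false limits and cycles. Section 5 presents the finite-step estimator, and Section 6 concludes. Three technical lemmas are proved in the Appendix.

*Notation*: The derivative and forward shift operators are $p$ and $q$. The corresponding complex variables are written $s$ and $q$. The zero-order hold (ZOH) equivalent of $F(p)$ for the sampling period $h$ is $\mathcal Z\{F\}$. Stars mark true quantities.

## 2 System and model setup

Consider models with $n_{\rm u}$ inputs and $n_{\rm y}$ outputs of the form
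$$
\mathbf G(p,\boldsymbol\beta)=\sum_{i=1}^K\mathbf G_i(p),\qquad 
\mathbf G_i=\frac{\mathbf B_i}{A_i}=\frac{\mathbf B_{i,0}+\dots+\mathbf B_{i,m_i}p^{m_i}}{1+a_{i,1}p+\dots+a_{i,n_i}p^{n_i}},
$$
where $\boldsymbol\beta$ collects the real coefficients. The *relative degrees* of the structure are $d_i=n_i-m_i\ge1$. The modal structure of [4] has $(n_i,m_i)=(2,0)$. Write
$$
n=\sum_i n_i,\qquad A=\prod_iA_i,\qquad \mathbf G_{{\rm d},i}=\mathcal Z\{\mathbf G_i\},\qquad \mathbf G_{\rm d}=\mathcal Z\{\mathbf G\}=\mathbf B_{\rm d}/A_{\rm d},
$$
where $A_{\rm d}(q)=\prod_\lambda(q-e^{\lambda h})$ and $\lambda$ runs over the zeros of $A$.

The input is constant between samples, and the measured output is $\mathbf y=\mathbf G^*_{\rm d}\mathbf u+\mathbf v$. In closed loop, $\mathbf u=\mathbf C_{\rm d}(\mathbf r-\mathbf y)$ for a known proper rational controller. The noise-free input is $\mathbf z=\mathbf u$ in open loop and $\mathbf z=\mathbf C_{\rm d}(\mathbf I+\mathbf G_{\rm d}\mathbf C_{\rm d})^{-1}\mathbf r$ in closed loop. Its value at $\boldsymbol\beta^*$ is $\mathbf z^*$.

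A parameter vector is *admissible* if the $A_i$ have degree $n_i$, are pairwise coprime, and have all their zeros in the half-strip $\operatorname{Re}s<0$, $|\operatorname{Im}s|<\pi/h$. In closed loop we also require that $\mathbf C_{\rm d}$ internally stabilizes $\mathbf G_{\rm d}$. The admissible vectors form an open set $\Theta$. We call $\boldsymbol\beta$ *correct* if $\mathbf G(p,\boldsymbol\beta)=\mathbf G^*(p)$, and *false* otherwise.

The following assumptions hold throughout.

**Assumption 1 (System).** We have $\boldsymbol\beta^*\in\Theta$, and $\mathbf B_i^*(\lambda)\ne\mathbf 0$ at every zero $\lambda$ of $A_i^*$.

**Assumption 2 (Signals).** The external signal ($\mathbf u$ or $\mathbf r$) and $\mathbf v$ are independent, zero-mean, stationary Gaussian processes with rational spectra. The spectrum of $\mathbf v$ is positive definite, and that of $\mathbf z^*$ is positive definite almost everywhere.

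Filters are taken in steady state. Zero initial conditions would change the sample averages below by $O(1/N)$, where $N$ is the sample size.

We use the standard properties of ZOH sampling on the half-strip. The operator $\mathcal Z$ is a linear bijection from the proper functions with denominator $A$ onto those with denominator $A_{\rm d}$. It preserves strict properness, pole orders and static gain.

## 3 Refined instrumental variable iterations

### 3.1 The iteration map

A parameter increment $\boldsymbol\delta$ consists of polynomials $\Delta A_i$ and $\Delta\mathbf B_i$, with $\Delta A_i(0)=0$. It defines the filters
$$
D_i=\mathcal Z\Big\{\frac{\Delta A_i}{A_i}\Big\},\quad \mathbf R_i=\mathcal Z\Big\{\frac{\Delta\mathbf B_i}{A_i}\Big\},\quad
D[\boldsymbol\delta]=\sum_iD_i,\quad \boldsymbol\Gamma[\boldsymbol\delta]=\sum_i(\mathbf R_i-D_i\mathbf G_{{\rm d},i}).
$$
Let $\mathbf J[\boldsymbol\delta]$ be the derivative of $\mathbf G_{\rm d}$ in the direction $\boldsymbol\delta$. Put $\mathbf E=\mathbf G_{\rm d}^*-\mathbf G_{\rm d}$, so that the residual is $\boldsymbol\varepsilon=\mathbf E\mathbf u+\mathbf v$.

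The regressor in [4] filters the ZOH-interpolated signals $\boldsymbol\varepsilon+\mathbf G_{{\rm d},i}\mathbf u$ by $-p^j/A_i$, and the input by $p^j/A_i$. The regressor and instrument matrices are therefore given by
$$
\boldsymbol\Phi^\top\boldsymbol\delta=\boldsymbol\Gamma[\boldsymbol\delta]\mathbf u-D[\boldsymbol\delta]\boldsymbol\varepsilon,\qquad 
\hat{\boldsymbol\Phi}^\top\boldsymbol\delta=\mathbf J[\boldsymbol\delta]\mathbf z. \tag{1}
$$
Let $\boldsymbol\Sigma_N$, $\mathbf M_N$, $\mathbf L_N$ and $\mathbf g_N$ be the sample averages of
$$
\boldsymbol\varepsilon\boldsymbol\varepsilon^\top,\qquad \hat{\boldsymbol\Phi}\boldsymbol\Sigma_N^{-1}\boldsymbol\Phi^\top,\qquad \hat{\boldsymbol\Phi}\boldsymbol\Sigma_N^{-1}\hat{\boldsymbol\Phi}^\top,\qquad \hat{\boldsymbol\Phi}\boldsymbol\Sigma_N^{-1}\boldsymbol\varepsilon,
$$
respectively, and let $\mathbf H_N=-\partial\mathbf g_N/\partial\boldsymbol\beta^\top$. All $K$ pseudolinear regressions in [4] have the same residual $\boldsymbol\varepsilon$. Extracting the diagonal blocks of their solution thus gives the iteration
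$$
\boldsymbol\beta^{\langle j+1\rangle}=T_N(\boldsymbol\beta^{\langle j\rangle}),\qquad T_N(\boldsymbol\beta)=\boldsymbol\beta+\mathbf M_N^{-1}(\boldsymbol\beta)\mathbf g_N(\boldsymbol\beta). \tag{2}
$$

With probability one, these averages and their derivatives converge uniformly on compact subsets of $\Theta$ [11, Theorem 2B.1]. We drop the index $N$ to denote the limits. Here $\boldsymbol\Sigma\succ\mathbf 0$, because $\mathbf E$ is strictly proper and $\boldsymbol\varepsilon$ contains the current innovation of $\mathbf v$.

The *large-sample iteration* $T=\mathrm{id}+\mathbf M^{-1}\mathbf g$ is defined wherever $\mathbf M$ is nonsingular. Its Jacobian at a fixed point is $\mathbf I-\mathbf M^{-1}\mathbf H$. A point of period $k$ is *attracting* if the Jacobian of $T^k$ there has spectral radius less than one. A *false attractor* is a false, attracting fixed point in $\Theta$.

Near an attracting point, $T^k$ is a contraction in a suitable norm. Hence every map sufficiently $C^1$-close to $T$ along the orbit has a nearby attracting orbit of the same period, whose basin contains a fixed neighborhood. We refer to this fact as *persistence*. It applies to $T_N$, with probability one, for all large $N$.

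### 3.2 Closed form for relative degree one

**Theorem 1 (Closed form).** *Let $d_1=\dots=d_K=1$. For each $\boldsymbol\beta\in\Theta$, the linear equation*
$$
(1+D[\boldsymbol\delta])\,\mathbf E=\boldsymbol\Gamma[\boldsymbol\delta] \tag{3}
$$
*has a unique solution $\boldsymbol\delta(\boldsymbol\beta)$. It is determined by*
$$
1+D=\frac{A_{\rm d}(1)\,A^*_{\rm d}(q)}{A^*_{\rm d}(1)\,A_{\rm d}(q)},\qquad
\mathbf G_{\rm d}+\sum_i\mathbf R_i=(1+D)\mathbf G^*_{\rm d}-\sum_{i\ne l}D_i\mathbf G_{{\rm d},l}, \tag{4}
$$
*and it vanishes exactly when $\boldsymbol\beta$ is correct. In both open and closed loop,*
$$
\boldsymbol\varepsilon=\boldsymbol\Phi^\top\boldsymbol\delta(\boldsymbol\beta)+(1+D)\mathbf v,\qquad \mathbf g=\mathbf M\,\boldsymbol\delta(\boldsymbol\beta). \tag{5}
$$
*Thus, wherever it is defined, $T(\boldsymbol\beta)=\boldsymbol\beta+\boldsymbol\delta(\boldsymbol\beta)$ is independent of the excitation, the controller and the noise.*

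*Proof.* When (3) is expanded, the products $D_i\mathbf G_{{\rm d},i}$ cancel, and the second equation in (4) remains. Each surviving product $D_i\mathbf G_{{\rm d},l}$, $i\ne l$, has a denominator dividing $A_{\rm d}$. Hence any solution makes $A_{\rm d}(1+D)\mathbf G_{\rm d}^*$ a polynomial matrix.

By Assumption 1, $A_{\rm d}^*$ is the least common denominator of $\mathbf G_{\rm d}^*$. It therefore divides the polynomial $A_{\rm d}(1+D)$, whose degree is at most $n$. Since $D(1)=0$, the first equation in (4) follows.

By partial fractions, $(\Delta A_i)_i\mapsto D$ is a bijection onto the proper functions with denominator $A_{\rm d}$ that vanish at $q=1$. So the first equation has exactly one solution. The second then prescribes $\sum_i\mathbf R_i$ as a strictly proper matrix with denominator $A_{\rm d}$. Because $m_i=n_i-1$ for every $i$, exactly one choice of $(\Delta\mathbf B_i)_i$ produces it.

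Clearly $\boldsymbol\delta=\mathbf 0$ solves (3) if and only if $\mathbf E=\mathbf 0$. Finally, (1) gives
$$
\boldsymbol\varepsilon-\boldsymbol\Phi^\top\boldsymbol\delta=\big((1+D)\mathbf E-\boldsymbol\Gamma\big)\mathbf u+(1+D)\mathbf v .
$$
The instrument is independent of $\mathbf v$, which proves (5). $\square$

**Remark 1 (Fast sampling).** In the variable $(q-1)/h$, all ZOH equivalents have coefficients analytic in $(\boldsymbol\beta,\boldsymbol\beta^*,h)$. This includes $h=0$, where $\mathcal Z$ is the identity and (3) is uniquely solvable by the same proof. Hence $\boldsymbol\delta$ is analytic in these variables, up to and including $h=0$. At $h=0$ we have $1+D=A^*/A$, that is,
$$
\sum_i\Delta A_i\prod_{l\ne i}A_l=A^*-\prod_iA_i. \tag{6}
$$
This is Newton's method for factoring $A^*$ [12]. For first-order subsystems it is the Weierstrass (Durand–Kerner) iteration applied to the time constants.

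## 4 Statistical analysis

### 4.1 Correct limits

**Theorem 2 (Relative degree one).** *Let $d_1=\dots=d_K=1$.*

1. *Every orbit of $T$ that converges in $\Theta$ has a correct limit.*
2. *The following holds with probability one. If fixed points of $T_N$ converge along a subsequence to a false $\bar{\boldsymbol\beta}\in\Theta$, then $\mathbf M(\bar{\boldsymbol\beta})$ is singular. If $\mathbf H(\bar{\boldsymbol\beta})$ is nonsingular, the spectral radius of the Jacobian of $T_N$ at these fixed points tends to infinity.*
3. *In open loop with white input, every zero of $\mathbf g$ in $\Theta$ is correct. With probability one, so is every accumulation point in $\Theta$, as $N\to\infty$, of fixed points of $T_N$.*

*Proof of Statement 1.* Along a convergent orbit, $\boldsymbol\delta(\boldsymbol\beta^{\langle j\rangle})\to\mathbf 0$. The function $\boldsymbol\delta$ is continuous on all of $\Theta$, even where $\mathbf M$ is singular, so it vanishes at the limit. $\square$

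*Proof of Statement 2.* Uniform convergence and (5) give $\mathbf M(\bar{\boldsymbol\beta})\boldsymbol\delta(\bar{\boldsymbol\beta})=\mathbf 0$, with $\boldsymbol\delta(\bar{\boldsymbol\beta})\ne\mathbf 0$. At the fixed points, $\det(\mathbf I-T_N')=\det\mathbf H_N/\det\mathbf M_N$. The denominator tends to zero, and the numerator has a nonzero limit when $\mathbf H(\bar{\boldsymbol\beta})$ is nonsingular. $\square$

*Proof of Statement 3.* The map $\boldsymbol\beta\mapsto(A_{\rm d},\mathbf B_{\rm d})$ is a local diffeomorphism. Indeed, the $A_i$ are coprime, $s\mapsto e^{sh}$ is biholomorphic on the half-strip, and the numerators are related by a linear bijection. Therefore
$$
\operatorname{range}\mathbf J=\big\{(\Delta\mathbf B_{\rm d}-\Delta A_{\rm d}\mathbf G_{\rm d})/A_{\rm d}:\ \deg\Delta A_{\rm d}<n,\ \deg\Delta\mathbf B_{\rm d}<n\big\}. \tag{7}
$$
Suppose that $\mathbf g(\bar{\boldsymbol\beta})=\mathbf 0$, and let $\boldsymbol\Lambda$ be the input covariance. By (7), the pair $(A_{\rm d},\mathbf B_{\rm d})$ at $\bar{\boldsymbol\beta}$ is a stationary point of $\|\boldsymbol\Sigma^{-1/2}(\bar{\boldsymbol\beta})\mathbf E\boldsymbol\Lambda^{1/2}\|_2^2$, with the weight held fixed. Absorb the constant weights into the numerators. Lemma 3 then gives $\mathbf E=\mathbf 0$. The last claim follows from uniform convergence. $\square$

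### 4.2 False limits

When some $d_i\ge2$, the numerator equation in (4) is in general unsolvable. The next theorem shows that the protection against false limits is then lost.

**Theorem 3 (False attractors).** *Fix $h$, $n_{\rm u}$, $n_{\rm y}$ and the noise process, and consider open-loop operation.*

1. *Let $K\ge2$ and $\max_id_i\ge2$. There is an input with an everywhere positive definite rational spectrum for which a nonempty open set of systems $\boldsymbol\beta^*$ has a false attractor.*
2. *Let $K\ge3$ and $(n_i,m_i)=(2,0)$ for all $i$. The same conclusion holds for any white input with positive definite covariance. All damping ratios can be taken arbitrarily close to any given $\xi\in(0,1)$, and the open set contains a system for which both the true and the false numerators have rank one.*

*For each of these systems, the false attractor $\bar{\boldsymbol\beta}$ has a neighborhood $U$ with the following property. With probability one, for all large $N$, iteration (2) converges from every point of $U$ to an estimate $\hat{\boldsymbol\beta}_N$, and $\hat{\boldsymbol\beta}_N\to\bar{\boldsymbol\beta}$.*

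Openness and the final assertion follow from persistence, so one example suffices in each case. We construct the examples for SISO systems in continuous time.

Let $\nu$ be Lebesgue measure or a finitely supported symmetric measure on $\mathbb R$. Define
$$
\langle F_1,F_2\rangle=\int\overline{F_1(\mathrm i\omega)}F_2(\mathrm i\omega)\,{\rm d}\nu(\omega),\qquad e=G^*-G,\qquad D_0[\boldsymbol\delta]=\sum_i\frac{\Delta A_i}{A_i}.
$$
With $G'$ and $G''$ denoting parameter derivatives, put $\mathbf g_0[\boldsymbol\delta']=\langle G'[\boldsymbol\delta'],e\rangle$ and
$$
\begin{aligned}
\mathbf M_0[\boldsymbol\delta',\boldsymbol\delta]&=\langle G'[\boldsymbol\delta'],\,G'[\boldsymbol\delta]-D_0[\boldsymbol\delta]e\rangle,\\
\mathbf H_0[\boldsymbol\delta',\boldsymbol\delta]&=\langle G'[\boldsymbol\delta'],G'[\boldsymbol\delta]\rangle-\langle G''[\boldsymbol\delta',\boldsymbol\delta],e\rangle .
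\end{aligned} \tag{8}
$$
By Lemma 1, it is enough to find a false zero of $\mathbf g_0$ at which $\mathbf M_0$ is nonsingular and $\mathbf I-\mathbf M_0^{-1}\mathbf H_0$ has spectral radius less than one. At a zero of $\mathbf g_0$, this property is independent of the choice of coordinates.

*Proof of Statement 1.* Lemma 2 provides a true and a false model that agree on a finite set of frequencies, with the derivative $G'$ of the false model injective on that set. Let $\nu$ be the counting measure of the set. Then $e=0$ in $L^2(\nu)$, so $\mathbf g_0=\mathbf 0$ and $\mathbf M_0=\mathbf H_0\succ\mathbf 0$. $\square$

*Proof of Statement 2.* Let $\nu$ be Lebesgue measure and $\lambda_0=-\xi+\mathrm i\sqrt{1-\xi^2}$. An underdamped mode with constant numerator can be written as
$$
-\frac{\mathrm ib}{s-\lambda}+\frac{\mathrm ib}{s-\bar\lambda},\qquad b\in\mathbb R,\quad\operatorname{Im}\lambda>0 .
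$$
Give the first three modes the poles $\lambda_j=\lambda_0+\eta x_j$, with $\eta>0$ small. Their sum is $\sum_{k\ge0}\eta^k\varphi_k[c_k]$, where
$$
c_k=\sum_{j=1}^3b_jx_j^k,\qquad \varphi_k[c]=-\frac{\mathrm ic}{(s-\lambda_0)^{k+1}}+\frac{\mathrm i\bar c}{(s-\bar\lambda_0)^{k+1}} .
$$
With $\zeta=e^{2\pi\mathrm i/5}$, consider the configurations
$$
\begin{aligned}
\text{true:}\quad& x=(1,\zeta,\zeta^{-1}),&& b=(1,1,1),\\
\text{false:}\quad& x=(0,\zeta^2,\zeta^{-2}),&& b=(5,-1,-1).
\end{aligned}
$$
They have the same moments $c_0^*,\dots,c_4^*$, because the $k$th powers of the fifth roots of unity sum to zero for $1\le k\le4$.

We claim that $(b,x)\mapsto(c_0,\dots,c_4)\in\mathbb R\times\mathbb C^4$ is a local diffeomorphism at the false configuration. Both spaces have real dimension nine. Put $\varpi(x)=\prod_j(x-x_j)$. For a vector in the kernel of the derivative, the function
$$
\sum_j\Big(\frac{\Delta b_j}{x-x_j}+\frac{b_j\Delta x_j}{(x-x_j)^2}\Big)
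$$
is $O(x^{-6})$ at infinity. It thus equals $\kappa/\varpi^2$ for a constant $\kappa$. With $\vartheta=4\pi/5$, the residues of $1/\varpi^2$ at $0$ and $\zeta^2$ are
$$
4\cos\vartheta\qquad\text{and}\qquad\frac1{2\sin^2\vartheta}\Big(e^{-3\mathrm i\vartheta}-\frac{\mathrm ie^{-2\mathrm i\vartheta}}{2\sin\vartheta}\Big).
$$
The first is real and nonzero. The second is not real, since $\sin3\vartheta$, $\cos2\vartheta$ and $\sin\vartheta$ are all positive. As the $\Delta b_j$ are real, $\kappa=0$, and the claim follows.

Give the other true modes the poles $2\lambda_0,3\lambda_0,\dots$ and nonzero gains. Denote their parameters by $\boldsymbol\theta^*$. Near the false configuration, introduce coordinates $y=(y_0,\dots,y_4,y')$ by
$$
c_k=c_k^*+\eta^{4-k}y_k\quad(0\le k\le4),\qquad \boldsymbol\theta=\boldsymbol\theta^*+\eta^4y' .
$$
On a fixed small ball, $F_\eta(y)=\eta^{-4}(G-G^*)$ converges in $C^2$, as an $L^2(\nu)$-valued map, to
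$$
F_0(y)=\sum_{k=0}^4\varphi_k[y_k]+\partial_{\boldsymbol\theta}G\big|_{\boldsymbol\theta^*}[y'] .
$$
Indeed, the terms with $k\ge5$ and their derivatives are $O(\eta)$. The linear map $F_0$ is injective by uniqueness of partial fractions. Hence $\|F_\eta\|^2$ has a stationary point $y_\eta\to0$, and $F_\eta(y_\eta)\to0$. This point is a zero of $\mathbf g_0$. It is false, since its $(b,x)$ tends to the false configuration.

The derivative $\partial\boldsymbol\beta/\partial y$ is bounded uniformly in $\eta$. So in the $y$ coordinates $D_0$ is uniformly bounded on the imaginary axis. By (8), both $\eta^{-8}\mathbf M_0$ and $\eta^{-8}\mathbf H_0$ at $y_\eta$ tend to the Gram matrix of $F_0$, which is positive definite. Therefore $\mathbf I-\mathbf M_0^{-1}\mathbf H_0\to\mathbf 0$. Fix a small $\eta$ and apply Lemma 1 with a rank-one matrix $\mathbf X$. $\square$

Theorems 2 and 3 combine into the main result.

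**Corollary 1 (Dichotomy).** *For a structure with $K\ge2$ strictly proper subsystems, the following are equivalent.*

1. *Every subsystem has relative degree one.*
2. *For all systems and experiments satisfying Assumptions 1 and 2, every orbit of $T$ that converges in $\Theta$ has a correct limit.*
3. *No such system and experiment has a false attractor.*

**Remark 2.** Near the false attractors, the excitation, independence, stability, coprimeness and sampling assumptions of [4] all hold, and the iterations converge. The additional norm condition in [4, Theorem 1] therefore cannot be dropped, even for three modes under white input. In the rank-one example the false limit is itself a modal model, so the second-stage projection of [4] converges to it as well.

### 4.3 Attracting cycles

For a monic cubic $\chi$, the Weierstrass map is defined on triples of distinct complex numbers by
$$
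\mathcal W(x)_i=x_i-w_i,\qquad w_i=\frac{\chi(x_i)}{\prod_{l\ne i}(x_i-x_l)} .
$$
We use a result of Reinke, Schleicher and Stoll [10, Theorem A and Section 5]. *There is a cubic $\chi$ with simple zeros for which $\mathcal W$ has an orbit of period four, with all eigenvalues of the Jacobian of $\mathcal W^4$ in the open unit disc.*

**Theorem 4 (Cycles).** *Consider SISO systems with $K=3$ and $(n_i,m_i)=(2,1)$, in open loop with white input. Fix $h>0$, $\xi\in(0,1)$ and $\epsilon>0$. There is a nonempty open set of systems, with damping ratios within $\epsilon$ of $\xi$, for which $T$ has an attracting orbit of period four. On this orbit every parameter has relative error less than $\epsilon$. For each such system, with probability one, iteration (2) fails to converge on a fixed open set of initial values for all large $N$.*

*Proof.* We first study the map $\mathrm{id}+\boldsymbol\delta$ at $h=0$. Write
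$$
G_i=\frac{b_i}{s-\lambda_i}+\frac{\bar b_i}{s-\bar\lambda_i},\qquad \lambda_i=\lambda_0+\eta x_i,\qquad b_i\in\mathbb C,
$$
with $\lambda_0$ and $\varpi$ as in the previous proof. Let the true $x_i^*$ be the zeros of $\chi$, and let $b_i^*=1$. All $O(\eta)$ terms below are real analytic in $\eta$ and the coordinates, so the estimates hold locally in $C^1$.

For $s=\lambda_0+\eta x$ we have $A_i(s)=\kappa\eta(x-x_i)(1+O(\eta))$, where $\kappa\ne0$ depends only on $\lambda_0$. Evaluating (6) at $\lambda_i$ gives $\Delta A_i(\lambda_i)=\kappa\eta(w_i+O(\eta))$. This value determines both real coefficients of $\Delta A_i$, which are thus $O(\eta)$. Hence
$$
x_i^+=x_i-w_i+O(\eta),\qquad D_i=\frac{w_i}{x-x_i}+O(\eta).
$$
Moreover, $1+D\to\chi/\varpi$, $\eta G^*\to\chi'/\chi$ and $\eta G_i\to b_i/(x-x_i)$. Taking residues in the second equation of (4) yields
$$
b_i^+=\frac{\chi'(x_i)}{\varpi'(x_i)}-\sum_{l\ne i}\frac{w_ib_l+w_lb_i}{x_i-x_l}+O(\eta).
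$$
Here we used that replacing $A_i$ by $A_i+\Delta A_i$ changes the residue by $O(\eta)$.

The Lagrange identity $\chi=\varpi\,\big(1+\sum_lw_l/(x-x_l)\big)$ gives
$$
\frac{\chi'(x_i)}{\varpi'(x_i)}=1+\sum_{l\ne i}\frac{w_i+w_l}{x_i-x_l}.
$$
It follows that $\partial\mathcal W_i/\partial x_i=-\sum_{l\ne i}w_l/(x_i-x_l)$, while $\partial\mathcal W_i/\partial x_l=-w_i/(x_i-x_l)$ for $l\ne i$. As $\eta\to0$, the iteration therefore tends to
$$
(x,b)\mapsto\big(\mathcal W(x),\ \mathbf 1+\mathcal W'(x)(b-\mathbf 1)\big),\qquad \mathbf 1=(1,1,1)^\top .
$$
The cycle of [10], together with $b=\mathbf 1$, is a cycle of this map. The Jacobian of the fourth iterate consists of two copies of $(\mathcal W^4)'$, so the cycle is attracting. It persists for small $\eta$, and then for small sampling periods by Remark 1. Its residues are nonzero. As $\eta$ and then the sampling period decrease, its relative parameter errors tend to zero, because all true coefficients have nonzero limits.

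It remains to show that $\mathbf M$ is nonsingular on the cycle. Suppose that $\mathbf M\boldsymbol\delta=\mathbf 0$, and put $F=\Gamma[\boldsymbol\delta]-D[\boldsymbol\delta]E$. By (1), $F$ is orthogonal to the range of $\mathbf J$ in $L^2$ of the unit circle. Since the residues are nonzero, (7) shows that this range consists of all strictly proper functions with denominator $A_{\rm d}^2$. Thus $F$ has double zeros at the reciprocals of the $n$ zeros of $A_{\rm d}$.

By the cancellation in the proof of Theorem 1, $F$ is strictly proper with denominator $A_{\rm d}A_{\rm d}^*$. Its numerator has degree less than $2n$, so $F=0$. Uniqueness in (3) gives $\boldsymbol\delta=\mathbf 0$.

Rescaling time gives the prescribed $h$ without changing damping ratios or relative errors. Persistence gives the open set of systems and the assertion about $T_N$. $\square$

## 5 Estimation of structured additive models

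Theorem 1 suggests a remedy for both failures. Equation (3) can be rewritten as
$$
\mathbf G_{\rm d}^*=\mathbf G_{\rm d}+\frac{\boldsymbol\Gamma[\boldsymbol\delta(\boldsymbol\beta)]}{1+D[\boldsymbol\delta(\boldsymbol\beta)]}. \tag{9}
$$
With full numerators, a single large-sample regression thus determines the system. The degree constraints can be imposed afterwards.

Let $\Theta^{\rm e}$ be the admissible set of the enlarged structure with $m_i=n_i-1$. Let $\boldsymbol\beta=\mathbf f(\boldsymbol\rho)$ describe the structured models, as in [4]. The procedure is as follows.

1. At some $\boldsymbol\beta^0\in\Theta^{\rm e}$, compute $\boldsymbol\delta_N=\mathbf M_N^{-1}\mathbf g_N$ and insert it into the right side of (9). Convert the result to continuous time using principal logarithms of its poles.
2. For each division of the poles into conjugation-closed groups of sizes $n_1,\dots,n_K$, compute the partial fractions and delete the numerator coefficients of degree above $m_i$. Keep the vector $\tilde{\boldsymbol\beta}_N$ whose deleted coefficients have the smallest norm.
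3. In the original structure, set $\hat{\boldsymbol\beta}_N=\tilde{\boldsymbol\beta}_N+\mathbf L_N^{-1}(\tilde{\boldsymbol\beta}_N)\mathbf g_N(\tilde{\boldsymbol\beta}_N)$.
4. Let $\hat{\boldsymbol\rho}_N$ minimize $\|\hat{\boldsymbol\beta}_N-\mathbf f(\boldsymbol\rho)\|^2_{\mathbf L_N(\hat{\boldsymbol\beta}_N)}$.

Several ingredients are classical. Taking the zeros of $1+D$ as new poles parallels pole relocation in vector fitting [13]. Multistep instrumental variable methods appear in [5], and relative degree is imposed after a discrete-time fit in [14]. Step 3 is a one-step correction [15, Section 5.7], and Step 4 is the projection of [4]. The new point is that, by (9), the additive RIV regression itself supplies the consistent preliminary estimate.

**Theorem 5 (Finite-step estimator).** *Let the $d_i\ge1$ be arbitrary. Suppose that $\mathbf G^*$ has simple poles and determines $\boldsymbol\beta^*$ up to the order of the subsystems. Suppose also that $\mathbf f$ is a smooth embedding of an open set, with $\mathbf f(\boldsymbol\rho^*)=\boldsymbol\beta^*$. Order the estimated subsystems as in $\boldsymbol\beta^*$.*

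*Then, in open or closed loop and for Lebesgue-almost every $\boldsymbol\beta^0\in\Theta^{\rm e}$, the procedure is well defined with probability tending to one, and both estimation errors are $O_p(N^{-1/2})$. If $\mathbf v$ is white, then*
$$
\sqrt N(\hat{\boldsymbol\beta}_N-\boldsymbol\beta^*)\xrightarrow{\rm dist.}\mathcal N(\mathbf 0,\mathbf P),\qquad
\sqrt N(\hat{\boldsymbol\rho}_N-\boldsymbol\rho^*)\xrightarrow{\rm dist.}\mathcal N\big(\mathbf 0,(\mathbf J_{\mathbf f}^\top\mathbf P^{-1}\mathbf J_{\mathbf f})^{-1}\big),
$$
*where $\mathbf P=\mathbf L^{-1}(\boldsymbol\beta^*)$ and $\mathbf J_{\mathbf f}$ is the Jacobian of $\mathbf f$ at $\boldsymbol\rho^*$.*

*Proof.* We first show that $\mathbf M$ is nonsingular almost everywhere on $\Theta^{\rm e}$. At the true system, $\boldsymbol\Gamma$ is injective by uniqueness in (3). The identity
$$
\boldsymbol\Gamma=\sum_i\mathbf R_i+\sum_{i\ne l}D_i\mathbf G_{{\rm d},l}-D\mathbf G_{\rm d} \tag{10}
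$$
shows that its range lies in (7). By dimension, $\boldsymbol\Gamma$ and $\mathbf J$ are bijections onto the same space. The matrix $\mathbf M(\boldsymbol\beta^*)$ pairs them in the inner product defined by $\boldsymbol\Sigma^{-1}$ and the spectrum of $\mathbf z^*$, so it is nonsingular. Injectivity of $\mathbf J$ also gives $\mathbf L(\boldsymbol\beta^*)\succ\mathbf 0$ in the original structure.

Let $\mathcal S\supset\Theta^{\rm e}$ be the set of parameter vectors with Hurwitz denominators of full degree. It is open and connected, and $\boldsymbol\Sigma^{-1}$ is analytic on it. The instrument and the regressor are generated from white noise by state-space filters whose matrices are analytic on $\mathcal S$ and stable on $\Theta^{\rm e}$. Their cross-covariances solve a linear Stein equation, which is uniquely solvable on $\Theta^{\rm e}$. By Cramer's rule, $\det\mathbf M$ agrees on $\Theta^{\rm e}$ with a quotient of functions analytic on $\mathcal S$, whose denominator has no zero in $\Theta^{\rm e}$. The numerator is nonzero at the true system, so its zero set has measure zero.

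Fix $\boldsymbol\beta^0$ outside this set. By (5),
$$
\boldsymbol\delta_N-\boldsymbol\delta(\boldsymbol\beta^0)=\mathbf M_N^{-1}\frac1N\sum_{k=1}^N\hat{\boldsymbol\Phi}(t_k)\boldsymbol\Sigma_N^{-1}(1+D)\mathbf v(t_k)=O_p(N^{-1/2}).
$$
By (10), the model in Step 1 is strictly proper with denominator $A_{\rm d}(1+D[\boldsymbol\delta_N])$. By (9), its normalized coefficients are within $O_p(N^{-1/2})$ of those of $\mathbf G^*_{\rm d}$.

The conversion to continuous time and each of the finitely many partial fraction expansions are smooth near the true system. The deleted coefficients tend to zero exactly for the groupings that represent $\mathbf G^*$ in the original structure. Hence $\tilde{\boldsymbol\beta}_N-\boldsymbol\beta^*=O_p(N^{-1/2})$.

Since $\mathbf g=\mathbb E\{\hat{\boldsymbol\Phi}\boldsymbol\Sigma^{-1}\mathbf E\mathbf z^*\}$, we have $\mathbf H(\boldsymbol\beta^*)=\mathbf L(\boldsymbol\beta^*)$. A Taylor expansion of $\mathbf g_N$ now gives
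$$
\hat{\boldsymbol\beta}_N-\boldsymbol\beta^*=\mathbf P\mathbf g_N(\boldsymbol\beta^*)+o_p(N^{-1/2}),\qquad \mathbf g_N(\boldsymbol\beta^*)=O_p(N^{-1/2}).
$$
For white $\mathbf v$, the martingale central limit theorem and Slutsky's theorem give $\sqrt N\mathbf g_N(\boldsymbol\beta^*)\to\mathcal N(\mathbf 0,\mathbf P^{-1})$.

Comparing the cost in Step 4 with its value at $\boldsymbol\rho^*$ gives $\mathbf f(\hat{\boldsymbol\rho}_N)-\boldsymbol\beta^*=O_p(N^{-1/2})$. As $\mathbf f$ is an embedding, a minimizer exists with probability tending to one, and $\hat{\boldsymbol\rho}_N-\boldsymbol\rho^*=O_p(N^{-1/2})$. The first-order condition yields
$$
\hat{\boldsymbol\rho}_N-\boldsymbol\rho^*=(\mathbf J_{\mathbf f}^\top\mathbf P^{-1}\mathbf J_{\mathbf f})^{-1}\mathbf J_{\mathbf f}^\top\mathbf P^{-1}(\hat{\boldsymbol\beta}_N-\boldsymbol\beta^*)+o_p(N^{-1/2}),
$$
which completes the proof. $\square$

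These are the covariances of [4, Theorems 2 and 3]. As discussed there, they equal the Cramér–Rao bound in open loop and the optimal instrumental variable covariance in closed loop. For modal models, the embedding hypothesis requires a normalization of the mode shapes.

## 6 Conclusions

For additive structures with at least two strictly proper subsystems, the relative degrees decide whether the large-sample RIV iteration can converge to a false admissible model. Relative degree one excludes this. Every other structure permits it for some system and input, and the modal structure with three or more modes permits it under white input. With relative degree one, the iteration is a sampled version of Newton factorization and can inherit its cycles. For identifiable systems with simple poles, one regression with enlarged numerators, one correction and a projection avoid both failures.

The negative results are existence statements. They use fast sampling, the white-input examples use closely spaced modes, and we have not estimated the sizes of the open sets. Biproper subsystems, and a single subsystem of relative degree above one, are outside the classification.

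## Appendix A. Technical lemmas

Call a SISO parameter vector *regular* if its denominators are Hurwitz, of full degree, pairwise coprime, and coprime to their own numerators.

**Lemma 1.** *Let $\boldsymbol\beta^*$ and $\bar{\boldsymbol\beta}$ be regular, with $\bar{\boldsymbol\beta}$ false. Suppose that, at $\bar{\boldsymbol\beta}$, we have $\mathbf g_0=\mathbf 0$, the matrix $\mathbf M_0$ is nonsingular, and $\mathbf I-\mathbf M_0^{-1}\mathbf H_0$ has spectral radius less than one. Fix $h$, the noise process, $\boldsymbol\Lambda\succ\mathbf 0$ and a nonzero $\mathbf X\in\mathbb R^{n_{\rm y}\times n_{\rm u}}$.*

*For each large $\tau$ there is a positive rational scalar spectrum $\phi$ such that, for the open-loop input spectrum $\phi\boldsymbol\Lambda$, the system $\mathbf XG^*(\tau p)$ has the false attractor $\mathbf XG(\tau p,\bar{\boldsymbol\beta})$. If $\nu$ is Lebesgue measure, one can take $\phi=1$.*

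*Proof.* Consider first the SISO case, where $\boldsymbol\Sigma$ cancels from $T$. Sampling $G(\tau p)$ with period $h$ is equivalent, after a diagonal change of parameters, to sampling $G(p)$ with period $h'=h/\tau$. As $h'\to0$, each ZOH equivalent evaluated at $e^{\mathrm i\omega h'}$ tends to the continuous-time response at $\mathrm i\omega$. So do its parameter derivatives, locally uniformly in the parameters.

If $\nu$ has finite support, place the spectral mass of the input at the corresponding frequencies $\omega h'$. Then $(\mathbf g,\mathbf M)\to(\mathbf g_0,\mathbf M_0)$ in $C^1$ near $\bar{\boldsymbol\beta}$, and persistence gives a false attractor for small $h'$. It survives when the point masses are replaced by sufficiently narrow Poisson kernels, which give a positive rational spectrum.

If $\nu$ is Lebesgue measure, take a white input and write $\mathbf g/h'$ and $\mathbf M/h'$ as integrals over $|\omega|\le\pi/h'$. On this interval $|(e^{\mathrm i\omega h'}-1)/h'|\ge2|\omega|/\pi$, and the realizations in the variable $(q-1)/h'$ converge to the continuous-time ones. Hence the proper factors are uniformly bounded and the strictly proper ones are $O(1/(1+|\omega|))$. The same holds for their parameter derivatives. Dominated convergence gives $C^1$ convergence to a common positive multiple of $(\mathbf g_0,\mathbf M_0)$, and persistence applies again.

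In both cases the attractor is a small perturbation of $\bar{\boldsymbol\beta}$. In the statement and below, $\bar{\boldsymbol\beta}$ denotes this perturbed point.

Now multiply the true and false numerators by $\mathbf X$. Each $\mathbf J[\boldsymbol\delta]$ is a sum of terms $\mathbf Yf$, with $\mathbf Y$ a constant matrix and $f$ in the SISO range of $\mathbf J$. For any constant weight $\mathbf W$, the correlation of such a term with the residual is $\operatorname{tr}(\mathbf Y^\top\mathbf W\mathbf X\boldsymbol\Lambda)$ times a SISO correlation, which is zero. Thus $\mathbf g=\mathbf 0$, and the derivative of $\boldsymbol\Sigma^{-1}$ does not contribute to $\mathbf H$.

Split the increments into two subspaces. The first consists of the denominator increments and the numerator increments proportional to $\mathbf X$. The second consists of the numerator increments with coefficients orthogonal to $\mathbf X$ in the inner product $\operatorname{tr}(\mathbf Y_1^\top\boldsymbol\Sigma^{-1}\mathbf Y_2\boldsymbol\Lambda)$. Since $\mathbf E$ is proportional to $\mathbf X$, and $D=0$ on the second subspace, $\mathbf M$ and $\mathbf H$ are block diagonal. Their first blocks are a common multiple of the SISO matrices. Their second blocks are the same positive definite Gram matrix. The Jacobian of $T$ is therefore the direct sum of the SISO Jacobian and zero. $\square$

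**Lemma 2.** *Let $K\ge2$ and $\max_id_i\ge2$. There are regular SISO vectors $\boldsymbol\beta^*$ and $\bar{\boldsymbol\beta}$, with $\bar{\boldsymbol\beta}$ false, and a finite symmetric set $\Omega\subset\mathrm i\mathbb R$, such that $G(\cdot,\bar{\boldsymbol\beta})=G^*$ on $\Omega$ and $\boldsymbol\delta\mapsto G'[\boldsymbol\delta]|_\Omega$ is injective at $\bar{\boldsymbol\beta}$.*

*Proof.* We enlarge the structure in stages. At each stage the interpolation conditions $G=G^*$ on $\Omega$ form a square real system with a false solution that is *nonsingular*, meaning that its Jacobian is invertible. Such a solution survives $C^1$-small perturbations of the equations. Until the last step, $\Omega$ consists of simple conjugate pairs and the node $0$ with multiplicity $\mu\ge1$.

*Step 1: three starting cases.* Consider functions $G_1/(1+\kappa s^2)+G_2$, where the $G_i$ have constant numerators and the orders shown below. In each row, the barred and the starred function share the $\mu$ listed Taylor coefficients at zero.

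| $\kappa$ | $\bar G_1$ | $\bar G_2$ | $G_1^*$ | $G_2^*$ | coefficients |
|---|---|---|---|---|---|
| $1$ | $4$ | $\frac1{1+2s}$ | $1$ | $\frac4{1+s/2}$ | $5,-2,0$ |
| $1$ | $2$ | $\frac1{1+2s+2s^2}$ | $1$ | $\frac2{1+s+s^2/2}$ | $3,-2,0,0$ |
| $3$ | $\frac6{1+2s}$ | $\frac5{1+3s}$ | $\frac8{1+3s}$ | $\frac3{1+s}$ | $11,-27,51,-147$ |

A kernel vector at the barred solution gives polynomials $P_i=\bar A_i\Delta B_i-\bar B_i\Delta A_i$, with $\deg P_i\le\deg\bar A_i$, such that
$$
P_2\equiv-\psi P_1\pmod{s^\mu},\qquad \psi=\frac{\bar A_2^2}{(1+\kappa s^2)\bar A_1^2}=\sum_k\psi_ks^k .
$$
In the three rows, $\psi$ begins with $1+4s+3s^2$, with $1+4s+7s^2+4s^3$, and with $1+2s-6s^2-2s^3$. Since $\psi_2=3$, $\psi_3=4$ and $\psi_2^2-\psi_1\psi_3=40$, respectively, we get $P_1=P_2=0$. Coprimeness and $\Delta A_i(0)=0$ then force the kernel vector to vanish. All three solutions are nonsingular.

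*Step 2: adding two poles.* Suppose that the interpolation problem with $G_1$ and $G_1^*$ both divided by $1+s^2/\omega^2$ has a nonsingular solution. Suppose also that $\pm\mathrm i\omega\notin\Omega$ and
$$
\varrho=\bar G_1(\mathrm i\omega)/G_1^*(\mathrm i\omega)\notin(-\infty,0].
$$
For $c\in\mathbb C$, define
$$
Q_c(s)=1+(\operatorname{Im}c)\,s/\omega+(1-\operatorname{Re}c)\,s^2/\omega^2 .
$$
Then $Q_c(\mathrm i\omega)=c$, and $Q_c$ is Hurwitz when $\operatorname{Im}c>0$ and $\operatorname{Re}c<1$. Choose $c^*$ with both $c^*$ and $\varrho c^*$ in the upper half-plane.

Use the subsystems $G_1/Q_{\eta c}$ and $G_1^*/Q_{\eta c^*}$, where $c$ is a new unknown, and add the nodes $\pm\mathrm i\omega$. As $\eta\downarrow0$, the old equations tend to the assumed ones, which do not involve $c$. The new equation, multiplied by $\eta$, tends to $G_1(\mathrm i\omega)/c=G_1^*(\mathrm i\omega)/c^*$. The limit system is triangular and has a nonsingular solution with $c=\varrho c^*$. For small $\eta$ we obtain a nonsingular solution with Hurwitz denominators.

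The three rows of the table satisfy these hypotheses with $\omega=\kappa^{-1/2}$. They give constant-numerator structures of orders $(2,1)$, $(2,2)$ and $(3,1)$, with positive gains.

The step can be repeated on either subsystem by taking $\omega$ large. Division by $1+s^2/\omega^2$ is then a small perturbation of the existing equations, and $\varrho$ tends to a positive ratio of high-frequency gains. Up to order, this produces every pair of orders $(d_1,d_2)\ne(1,1)$. We label the target subsystems so that $d_1\ge2$.

*Step 3: adding subsystems and zeros.* Let $F(s,\boldsymbol\theta)=\sum_kf_k(\boldsymbol\theta)s^k$ be one subsystem with denominator order $a$ and numerator order $m<a$. Put $\ell=a+m+1$, and let $\boldsymbol\theta^*$ represent $(2+s)^m/(1+s)^a$.

We claim that $\boldsymbol\theta\mapsto(f_\mu,\dots,f_{\mu+\ell-1})$ is nonsingular at $\boldsymbol\theta^*$. A nonzero increment gives a nonzero function $P/(1+s)^{2a}$ with $\deg P<\ell$. By the binomial series, its $k$th Taylor coefficient is $(-1)^k\sigma(k)$, where $\sigma$ is a polynomial of degree less than $2a$ that vanishes at $-1,\dots,-(2a-\ell)$. A further $\ell$ zeros would force $\sigma=0$, which proves the claim.

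Let $\alpha=\tau^{1/2-\mu}$ with $\tau$ large. Add $\alpha F(\tau s,\boldsymbol\theta)$ to the model and $\alpha F(\tau s,\boldsymbol\theta^*)$ to the system, and raise the multiplicity of $0$ by $\ell$. The old equations change by $O(\tau^{-1/2})$ in $C^1$. The new equation for the $k$th coefficient, divided by $\alpha\tau^k$, reads
$$
f_k(\boldsymbol\theta)=f_k(\boldsymbol\theta^*)+O(\tau^{-1/2}),\qquad\mu\le k<\mu+\ell .
$$
A nonsingular solution therefore exists for large $\tau$. This adds a subsystem of any strictly proper structure.

To raise both $n_i$ and $m_i$ by one, take $(a,m)=(1,0)$. In the model and in the system, replace $G_i(s)$ by
$$
G_i(s)\big(1+\alpha F(\tau s,\boldsymbol\theta)/G_i(0)\big).
$$
The added term has $k$th coefficient $\alpha\tau^k(f_k(\boldsymbol\theta)+O(\tau^{-1}))$, so the same argument applies. We do this $m_i$ times for $i=1,2$, and then add the remaining subsystems.

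In Steps 2 and 3, the model coefficients are smooth functions of equally many unknowns. Nonsingularity in the unknowns thus implies nonsingularity in $\boldsymbol\beta$. New poles and zeros lie arbitrarily near the imaginary axis, while the old ones move arbitrarily little, and no new zero cancels a new pole of the same subsystem. Both vectors therefore remain regular. In each row of the table the barred function has a pole that the starred one lacks. This also persists, so the solution remains false.

*Step 4: splitting the multiple node.* Replace the node $0$ by $\mu$ distinct, nearby, symmetric points of $\mathrm i\mathbb R$. The Hermite interpolation polynomial and its parameter derivatives depend continuously on the nodes, so the nonsingular solution survives. $\square$

The last lemma is a common-denominator counterpart of the uniqueness results in [7,8].

**Lemma 3.** *Let $a$ and $a^*$ be real monic polynomials of degree $n$ with zeros in $0<|q|<1$. Let $\mathbf B$ and $\mathbf B^*$ be real polynomial matrices of degree less than $n$. If $(a,\mathbf B)$ is a stationary point of $\|\mathbf B^*/a^*-\mathbf B/a\|_2^2$, with the $L^2$ norm on the unit circle, then $\mathbf B/a=\mathbf B^*/a^*$.*

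*Proof.* For a polynomial $f$ of degree at most $n$, write $f^\#(q)=q^nf(1/q)$. The function $b=a/a^\#$ has modulus one on the circle. Decompose $b\,\mathbf B^*/a^*=\mathbf U/a^*+\mathbf V/a^\#$, with numerators of degree less than $n$. The two terms are orthogonal, so the cost equals
$$
\|\mathbf U/a^*\|_2^2+\|(\mathbf V-\mathbf B)/a^\#\|_2^2 .
$$
Stationarity in $\mathbf B$ gives $\mathbf B=\mathbf V$. The first term is then stationary in $a$.

An increment $\Delta a$ of degree less than $n$ gives $\Delta b=S/(a^\#)^2$, where $S=a^\#\Delta a-a\,(\Delta a)^\#$ satisfies $q^{2n}S(1/q)=-S(q)$. If $a^*$ divides $S$, this symmetry makes $S$ a constant multiple of $a^*(a^*)^\#$. That product has the opposite symmetry, so $S=0$. Since $a$ and $a^\#$ are coprime, $\Delta a=0$.

Thus $\Delta a\mapsto S\bmod a^*$ is a linear bijection, and we can choose $\Delta a$ with $S\equiv aa^\#\pmod{a^*}$. Then $(\Delta b-b)\mathbf B^*/a^*$ has no poles in the unit disc, so $\Delta\mathbf U=\mathbf U$. The derivative of the cost in this direction is $2\|\mathbf U/a^*\|_2^2$. Hence $\mathbf U=\mathbf 0$, and the cost is zero. $\square$
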